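# From Bandwidth Allocation to Storage Allocation: OPT ≤ (11/4)·LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much extra capacity is needed to turn a solution of the *Bandwidth Allocation Problem* (BAP) into a solution of the *Storage Allocation Problem* (SAP) without dropping a request. In both problems a request has a fixed time interval and a demand,and the capacity is constant over time. In SAP a request must also keep one contiguous range of addresses. Gergov proved in 1999 that capacity $3L$ suffices, where $L$ is the largest total demand at any time. To our knowledge this has remained the best bound for arbitrary demands. We give a deterministic polynomial-time algorithm that uses capacity $11L/4$. We also show that the requests can be divided between two separate memory banks of any prescribed sizes whose sum is $3L$. The two statements are proved by a joint induction. It cuts a slice from the instance and stores part of that slice in space that the other requests leave vacant. We do not claim that $11/4$ is optimal.

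## 1 Introduction

Consider requests $\mathcal I=\{I_1,\dots,I_n\}$, where $I_j$ needs $b_j>0$ units of a resource from time $s_j$ to time $t_j$. The *load* at a given time is the total demand of the requests that are then active. Its maximum is denoted by $\mathrm{LOAD}(\mathcal I)$.

If the resource is bandwidth, then capacity $\mathrm{LOAD}(\mathcal I)$ serves all the requests. If it is memory, each request needs consecutive addresses and cannot be moved, so fragmentation may force a larger capacity. Geometrically, the requests are rectangles that may slide up and down but may not overlap. Finding the least height $\mathrm{OPT}(\mathcal I)$ that holds them all is DYNAMIC STORAGE ALLOCATION (DSA). When the capacity is given and requests have profits, choosing the best feasible subset is BAP for bandwidth and SAP for memory.

Bar-Yehuda, Beder and Cohen [1] connect these problems. To approximate SAP they compute a BAP solution and pass it to a DSA algorithm. For narrow requests this step costs almost nothing. For arbitrary requests the available guarantee triples the capacity, and they treat the wide requests separately. We address the question behind their reduction: by what factor must the capacity grow so that *every* bandwidth allocation becomes a storage allocation? This factor is the supremum of $\mathrm{OPT}/\mathrm{LOAD}$.

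### 1.1 Prior Work and Our Contribution

Kierstead bounded the factor by $80$ [8] and then by $6$ [9]. Gergov lowered it to $5$ [4] and then to $3$ [5]. The last bound is Fact 3 of [1], and it is still the one used by Kar, Khan and Wiese [7].

Buchsbaum et al. [3] proved that $\mathrm{OPT}\le(1+O((h/L)^{1/7}))L$, where $L$ is the load and $h$ is the largest demand. This improves on $3L$ when $h/L$ is sufficiently small. They also gave a $(2+\epsilon)$-approximation algorithm for DSA. That guarantee is relative to $\mathrm{OPT}$, so it does not bound $\mathrm{OPT}/\mathrm{LOAD}$.

On the profit side, the results of [1] were extended in [2]. BAP now has a polynomial-time approximation scheme [6], and SAP with constant capacity has a $(32/63-\epsilon)$-approximation [10].

We prove two results. Both hold for arbitrary demands and come with deterministic polynomial-time algorithms.

1. Every instance satisfies $\mathrm{OPT}\le\frac{11}{4}\mathrm{LOAD}$ (Theorem 1).
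2. If $c_1,c_2\ge0$ and $c_1+c_2\ge3\cdot\mathrm{LOAD}$, then the instance can be stored in two banks of sizes $c_1$ and $c_2$, with every request inside one bank (Theorem 2).

The first result improves the bound in terms of the load. It does not improve the approximation ratio of [3] for DSA. The second does not follow by cutting a packing of height $3\cdot\mathrm{LOAD}$ in two, since the cut may pass through requests.

Gergov's bound uses three strips of height $L$, so removing a slice of thickness $\tau$ can save $3\tau$. We remove such a slice at a cost of only $2\tau$. There are three ingredients.

- It is enough to lower the load at a set of checkpoints that meets all the remaining requests. We arrange the three strips so that between consecutive checkpoints a third of their total height is vacant.
- We put each checkpoint of the slice at the end time of a suitable request. That request completes the slice at the checkpoint, yet it lies on one side of it and can be stored in the vacant space. Thus indivisible demands cause no rounding loss.
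- The vacant space consists of two pieces whose sizes we do not control. The two-bank statement, applied recursively, fills them.

The stacking and three-coloring in Section 2.2 follow Gergov's idea [4, 5]. We prove the version we need in full, including the bound on the vacant space. Thinking in slices, and separating wide requests from narrow ones, is suggested by [1].

## 2 Preliminaries

### 2.1 Problems Formulation

We identify a request with its time interval. For $\mathcal S\subseteq\mathcal I$, let $b(\mathcal S)$ be its total demand. A *clique* is a set of intervals with a common point. Pairwise intersecting intervals form a clique, so both $\mathrm{LOAD}$ and $\mathrm{OPT}$ depend only on the demands and on which pairs intersect.

We may therefore assume that the intervals are closed, $I_j=[s_j,t_j]$, and that **all $2n$ endpoints are distinct**. To obtain this form from open intervals, sort the endpoints with end times before start times in case of a tie, and replace each endpoint by its rank.

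An *assignment* for $\mathcal S$ is a function $Y:\mathcal S\to\mathbb R_{\ge0}$ such that the ranges $[Y(I_j),Y(I_j)+b_j)$ of intersecting intervals are disjoint. We call $Y(I_j)+b_j$ the *top* of $I_j$. The set $\mathcal S$ *fits into height $c$* if it has an assignment in which all tops are at most $c$. In statements about running time, all input numbers are rational.

### 2.2 The Three-Strip Technique

Let $x_1<\dots<x_m$ be points in time, called *checkpoints*, and put $x_0=-\infty$ and $x_{m+1}=\infty$. The *gaps* are the sets $[x_i,x_{i+1}]\cap\mathbb R$ for $0\le i\le m$.

**Lemma 1.** *Let $\mathcal U$ be a set of intervals, each containing a checkpoint. Suppose that its load $\ell(x)$ is at most $u$ at every checkpoint $x$. In polynomial time we can color $\mathcal U$ with colors $1,2,3$ and compute an assignment for each color class, so that:*

*(a) The top of $I_j$ is at most $\ell(x)$ for every checkpoint $x\in I_j$.*

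*(b) For every gap $G$,*
$$h_1(G)+h_2(G)+h_3(G)\le 2u,$$
*where $h_c(G)$ is the largest top of an interval of color $c$ that meets $G$, or $0$ if there is none.*

**Proof.** We give the intervals provisional heights, color them, and then compress the heights.

*Provisional heights.* Initially all checkpoints are alive. An interval is *private* to a live checkpoint $x$ if $x$ is the only live checkpoint that it contains. The *level* of $x$ is
$$u-\ell(x)+b(\{I_j\in\mathcal U : I_j\text{ is private to }x\}),$$
which lies in $[0,u]$. Repeatedly delete a live checkpoint of least level, and let $W(x)$ be the level of $x$ just before its deletion. A deletion never lowers the level of another checkpoint. Hence $W$ is nondecreasing in the order of deletion.

The *owner* of an interval is the last of its checkpoints to be deleted. List the intervals owned by $x$ in the order in which they became private, breaking ties arbitrarily. For such an interval $I_j$, let $z_j$ be $u-\ell(x)$ plus the total demand of its predecessors in the list. Put $Z_j=[z_j,z_j+b_j)$. The ranges $Z_j$ of the intervals owned by $x$ are disjoint subsets of $[u-\ell(x),W(x))$.

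If $I_j$ is owned by $x$ and contains another checkpoint $x'$, then
$$z_j\ge W(x')\ge u-\ell(x').\tag{1}$$
Indeed, just before $x'$ was deleted, the level of $x$ was at least $W(x')$. At that moment $I_j$ was not yet private, so all the intervals then private to $x$ precede it.

*Coloring.* Insert the checkpoints again, in the reverse order of deletion. Give each one a color that differs from the colors of its nearest left and right neighbors at that moment. At every stage, consecutive checkpoints then have different colors. An interval receives the color of its owner.

For $\theta\in[0,u)$, let $P_\theta=\{x:W(x)>\theta\}$. This is one of the sets that occur during the insertion. The *guards* of the gap $[x_i,x_{i+1}]$ at $\theta$ are the last point of $P_\theta$ that is at most $x_i$ and the first that is at least $x_{i+1}$, when these exist. A gap has at most two guards at $\theta$, and two guards have different colors. Define
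$$V_c(G)=\{\theta\in[0,u): G\text{ has a guard of color }c\text{ at }\theta\}.$$
Writing $|\cdot|$ for total length, we get
$$|V_1(G)|+|V_2(G)|+|V_3(G)|\le2u.\tag{2}$$

*Compression.* Let $I_j$ have owner $x$ and color $c$. Since $I_j$ contains a checkpoint, the gaps that meet it are exactly those with an endpoint in it. By (1), for $\theta\ge z_j$ it contains no point of $P_\theta$ other than possibly $x$. Therefore:

- for $z_j\le\theta<W(x)$, the checkpoint $x$ guards every gap that meets $I_j$;
- for $W(x)\le\theta<u$, all the gaps that meet $I_j$ have the same guards.

So $V_c(G)\cap[z_j,u)$ is the same set for all gaps $G$ that meet $I_j$, and it contains $Z_j$. Let $\varphi_{c,G}(\theta)=|V_c(G)\cap[\theta,u)|$, a nonincreasing function of $\theta$. Using any such gap, set
$$Y(I_j)=\varphi_{c,G}(z_j+b_j).$$
Because $Z_j\subseteq V_c(G)$, the top of $I_j$ is $\varphi_{c,G}(z_j)$.

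*Feasibility.* Let $I_j$ and $I_k$ be distinct intersecting intervals of color $c$, and let $G$ be a gap that meets both. Suppose that $\theta\in Z_j\cap Z_k$. Then both owners guard $G$ at $\theta$. They have the same color, so they coincide. This is impossible, because ranges with a common owner are disjoint. We may thus assume that $z_j+b_j\le z_k$, and then
$$Y(I_k)+b_k=\varphi_{c,G}(z_k)\le\varphi_{c,G}(z_j+b_j)=Y(I_j).$$

*The bounds.* The top of $I_j$ is at most $u-z_j$. For every checkpoint $x\in I_j$ we have $z_j\ge u-\ell(x)$, by definition for the owner and by (1) for the others. This proves (a). Finally, $h_c(G)\le|V_c(G)|$, so (b) follows from (2). □

If all endpoints are checkpoints, part (a) gives Gergov's bound. Note that the lemma places no restriction on the load between checkpoints.

### 2.3 Combining strips into two banks

**Definition 1.** *Let $L=\mathrm{LOAD}(\mathcal I)$ and $0\le\tau\le L/4$. A $\tau$-packing of $\mathcal I$ is a partition into three sets, together with assignments that fit them into strips of heights*
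$$2(L-\tau),\qquad L-\tau,\qquad 2\tau .$$

The total height of a $\tau$-packing is $3L-\tau$. The freedom to choose $\tau$ lets us match any division of $3L$ into two parts.

**Lemma 2.** *Let $L=\mathrm{LOAD}(\mathcal I)$, and let $c_1,c_2\ge0$ satisfy $c_1+c_2\ge3L$. We can compute $\tau\in[0,L/4]$ such that the strips of any $\tau$-packing of $\mathcal I$ can be distributed between two banks of sizes $c_1$ and $c_2$.*

**Proof.** By shrinking and renaming the banks, assume that $c_1+c_2=3L$ and $c_1\le3L/2$. Choose $\tau$ and the contents of the first bank from the table. The other strips go to the second bank.

| Range of $c_1$ | $\tau$ | Strips in bank 1 | Height in bank 1 | Height in bank 2 |
|---|---|---|---|---|
| $[0,\,3L/4]$ | $c_1/3$ | third | $2\tau\le c_1$ | $3L-3\tau=c_2$ |
| $[3L/4,\,L]$ | $L-c_1$ | second | $L-\tau=c_1$ | $2L\le c_2$ |
| $[L,\,3L/2]$ | $(c_1-L)/2$ | second and third | $L+\tau\le c_1$ | $2L-2\tau=c_2$ |

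In each row $0\le\tau\le L/4$. □

## 3 DSA algorithm

We show that a $\tau$-packing exists for every $\tau\in[0,L/4]$. Given $\tau$, call an interval *wide* if its demand is at least $\tau$, and *narrow* otherwise.

### 3.1 Cutting a slice from narrow intervals

**Lemma 3.** *Let $\tau>0$ and let $\mathcal J$ be a set of narrow intervals. In polynomial time we can find points $q_1<\dots<q_d$ (possibly $d=0$), sets $\mathcal B_1,\dots,\mathcal B_d\subseteq\mathcal J$, and intervals $E_1,\dots,E_d\in\mathcal J$ with the following properties. Here $q_0=-\infty$ and $q_{d+1}=\infty$.*

*(i) Every interval of $\mathcal B_i$ contains $q_i$, ends after $q_i$, and lies in $(q_{i-1},q_{i+1})$.*

*(ii) The interval $E_i$ starts after $q_{i-1}$ and ends exactly at $q_i$.*

*(iii) $b(\mathcal B_i)<\tau\le b(\mathcal B_i\cup\{E_i\})$.*

*(iv) For $0\le i\le d$, the intervals of $\mathcal J$ that lie in $(q_i,q_{i+1}]$ have load less than $\tau$.*

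**Proof.** Call a clique in $\mathcal J$ *heavy* if its total demand is at least $\tau$. We generate heavy cliques from left to right, and then select some of them from right to left.

*Generating cliques.* Put $r_0=e_0=-\infty$. Given $r_{k-1}$, consider the heavy cliques whose intervals all start after $r_{k-1}$. Among them, choose an inclusion-minimal one, $\mathcal C_k$, whose last end time $e_k$ is as small as possible. Let $r_k$ be the first end time in $\mathcal C_k$. All its intervals contain $r_k$. A heavy clique has at least two intervals, so
$$r_{k-1}<r_k<e_k.$$
To find $\mathcal C_k$, scan the end times $e$ until the intervals inside $(r_{k-1},e]$ have load at least $\tau$. Then take a heavy clique among them and discard intervals until it is minimal.

Suppose that the process stops after $K$ cliques, and put $e_{K+1}=\infty$. By the choice of the cliques, for $0\le k\le K$,
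$$\text{the intervals of }\mathcal J\text{ inside }(r_k,e_{k+1})\text{ have load less than }\tau.\tag{3}$$
If $K=0$, this proves the lemma with $d=0$.

*Selecting cliques.* Start with $k=K$. From an index $k\ge1$, move to the largest $k'<k$ for which $e_{k'}\le r_k$, and stop on reaching $0$. Every such move satisfies
$$e_{k'}<r_k<e_{k'+1}.\tag{4}$$
The right inequality follows from the maximality of $k'$ if $k'+1<k$, and from $r_k<e_k$ otherwise. The left one is clear for $k'=0$. For $k'\ge1$, observe that the unique interval ending at $r_k$ belongs to $\mathcal C_k$. It starts after $r_{k-1}\ge r_{k'}$, so it is not in $\mathcal C_{k'}$. Hence $e_{k'}\ne r_k$.

Let $k_1<\dots<k_d=K$ be the positive indices visited, and let $k_0=0$. Put $q_i=r_{k_i}$. Let $E_i$ be the interval that ends at $q_i$, and let $\mathcal B_i=\mathcal C_{k_i}\setminus\{E_i\}$.

The intervals of $\mathcal C_{k_i}$ start after $r_{k_i-1}\ge q_{i-1}$. For $i<d$ they end before $q_{i+1}$, by (4). This gives (i) and (ii). Property (iii) holds because the clique is heavy and minimal. For $i<d$, inequality (4) gives $(q_i,q_{i+1}]\subseteq(r_{k_i},e_{k_i+1})$, so (iv) follows from (3). For $i=d$, property (iv) is (3) with $k=K$. □

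The interval $E_i$ plays two roles. It helps to supply demand $\tau$ at $q_i$ in (iii), and it is already included in the load that (iv) bounds.

### 3.2 Packing all the intervals

**Lemma 4.** *For every instance $\mathcal I$ of load $L$ and every $\tau\in[0,L/4]$, a $\tau$-packing exists and can be computed in polynomial time.*

**Proof.** We use induction on the number of intervals, for all $\tau$ simultaneously. The empty instance is trivial, so assume that $L>0$. Put $u=L-\tau$. The three strips have heights $2u$, $u$ and $2\tau$, and
$$u\ge3\tau.\tag{5}$$

---

**Algorithm 1** $\mathrm{Pack}(\mathcal I,\tau)$

1. Let $\mathcal D$ be a maximal set of pairwise disjoint wide intervals.
2. Let $\mathcal J$ be the set of intervals that meet no interval of $\mathcal D$. Apply Lemma 3 to $\mathcal J$. If $\mathcal J$ is empty, take $d=0$.
3. Let $\mathcal N$ be the set of intervals of $\mathcal J$ that lie in some $(q_i,q_{i+1}]$. Let $\mathcal U=\mathcal I\setminus(\mathcal D\cup\mathcal N\cup\mathcal B_1\cup\dots\cup\mathcal B_d)$.
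4. Take as checkpoints $q_1,\dots,q_d$ and all endpoints of $\mathcal I$ that lie in an interval of $\mathcal D$. Apply Lemma 1 to $\mathcal U$.
5. Place color 1 upward from the bottom of the first strip, and color 2 downward from its top by reflection. Place color 3 upward from the bottom of the second strip.
6. In the third strip, stack $\mathcal B_i$ within $[0,\tau)$ for odd $i$ and within $[\tau,2\tau)$ for even $i$.
7. Place each $I_j\in\mathcal D$ at the bottom of the third strip if $b_j\le2\tau$. Otherwise place it at height $L-b_j$ in the first strip.
8. For each gap, recursively pack its part of $\mathcal N$ into the vacant ranges of the first two strips, using Lemma 2.

---

*The partition.* By the maximality of $\mathcal D$, all intervals of $\mathcal J$ are narrow. In particular, $\mathcal J$ is empty if $\tau=0$. By Lemma 3(i), the sets $\mathcal B_i$ are disjoint from one another and from $\mathcal N$. By Lemma 3(ii), every $E_i$ belongs to $\mathcal N$.

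*Lemma 1 applies.* An interval of $\mathcal U\cap\mathcal J$ lies in no $(q_i,q_{i+1}]$, so it contains some $q_i$. An interval of $\mathcal U\setminus\mathcal J$ meets an interval of $\mathcal D$. Both contain the later of their two start times, which is therefore a checkpoint.

At $q_i$, the intervals of $\mathcal B_i\cup\{E_i\}$ have total demand at least $\tau$, and none of them is in $\mathcal U$. Any other checkpoint lies in a wide interval of $\mathcal D$. So the load of $\mathcal U$ at every checkpoint is at most $L-\tau=u$. By Lemma 1(a), each color fits into height $u$, and Step 5 creates no overlap.

*The third strip.* Each $\mathcal B_i$ has total demand less than $\tau$. If $i'\ge i+2$, the point $q_{i+1}$ separates the intervals of $\mathcal B_i$ from those of $\mathcal B_{i'}$. The intervals of $\mathcal D$ meet neither one another nor any interval of $\mathcal J$. Hence there is no overlap in this strip.

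*Wide intervals in the first strip.* Let $I_j\in\mathcal D$ have $b_j>2\tau$. Every interval of $\mathcal U$ that meets $I_j$ contains a checkpoint inside $I_j$. The load of $\mathcal U$ there is at most $L-b_j$. By Lemma 1(a), throughout $I_j$ the colors 1 and 2 leave vacant the range from $L-b_j$ to $2u-(L-b_j)$. Its length is
$$2u-2(L-b_j)=2b_j-2\tau>b_j,$$
so Step 7 is valid.

*Filling the vacant space.* An interval of $\mathcal N$ contains no checkpoint, except possibly its own end time. It therefore lies in $(x_i,x_{i+1}]$ for exactly one gap $G=[x_i,x_{i+1}]$. Let $\mathcal N_G$ be the set of these intervals. Intervals that belong to different gaps are disjoint in time. Each $(x_i,x_{i+1}]$ is contained in some $(q_k,q_{k+1}]$, so Lemma 3(iv) gives $\mathrm{LOAD}(\mathcal N_G)<\tau$ whenever $\mathcal N_G$ is nonempty.

Consider the range $[h_1(G),\,2u-h_2(G))$ of the first strip and the range $[h_3(G),\,u)$ of the second. No interval of $\mathcal U$ that meets $G$ uses these ranges, and no interval of $\mathcal D$ meets an interval of $\mathcal N_G$. Thus the two ranges are available to $\mathcal N_G$ as two banks. By Lemma 1(b) and (5), their total size is
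$$3u-h_1(G)-h_2(G)-h_3(G)\ \ge\ u\ \ge\ 3\tau\ \ge\ 3\cdot\mathrm{LOAD}(\mathcal N_G).$$
Apply Lemma 2 to $\mathcal N_G$ and these banks, and let $\tau'$ be the parameter it returns. Since $\mathrm{LOAD}(\mathcal N_G)<L$, the set $\mathcal N_G$ is a proper subset of $\mathcal I$. By the induction hypothesis it has a $\tau'$-packing, and the strips of this packing fit into the two banks. All intervals are now placed.

*Running time.* The sets $\mathcal N_G$ are disjoint. Their union has load less than $L$, so it omits at least one interval. Hence there are at most $n$ calls on nonempty sets, each with polynomially many operations of its own. The numbers are obtained by additions, subtractions and, in Lemma 2, a division by $2$ or $3$. Their common denominator grows by a constant factor per level of recursion, so their lengths remain polynomial. □

**Theorem 1.** *There is a deterministic polynomial-time algorithm that fits every DSA instance $\mathcal I$ into height $\frac{11}{4}\mathrm{LOAD}(\mathcal I)$.*

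**Proof.** Apply Lemma 4 with $\tau=L/4$ and put the three strips on top of one another. Their heights are $3L/2$, $3L/4$ and $L/2$. □

**Theorem 2.** *Let $c_1,c_2\ge0$ satisfy $c_1+c_2\ge3\cdot\mathrm{LOAD}(\mathcal I)$. In deterministic polynomial time, $\mathcal I$ can be partitioned into two sets and packed into heights $c_1$ and $c_2$, respectively.*

**Proof.** Apply Lemma 4 with the parameter given by Lemma 2. □

## 4 SAP algorithm

We return to the reduction of [1]. Theorem 1 applies to any BAP solution, so we can combine it with the following result.

**Fact 1** ([6]). *For every fixed $\epsilon>0$, there is a polynomial-time algorithm for BAP whose profit is at least $1-\epsilon$ times the optimum.*

**Theorem 3.** *Every feasible BAP solution for constant capacity $1$ can be turned, in polynomial time, into a feasible SAP solution for capacity $11/4$ with the same requests. Consequently, for every fixed $\epsilon>0$, we can compute in polynomial time a SAP solution for capacity $11/4$ whose profit is at least $1-\epsilon$ times the BAP optimum for capacity $1$.*

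**Proof.** A feasible BAP solution has load at most $1$, so the first statement follows from Theorem 1. For the second, apply it to the solution given by Fact 1. □

The least constant that can replace $11/4$ in Theorems 1 and 3 remains open. In particular, we do not know whether $\mathrm{OPT}\le2\cdot\mathrm{LOAD}$ always holds.
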